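# Near-Optimality of Linear Robust Classifiers from Concentration of Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two Gaussian classes with a common covariance, the optimal adversarial loss is known exactly, because a linear classifier and an attack by translation give matching bounds. We ask which of these two bounds survives when the noise is not Gaussian. Exact optimality does not survive: for regular log-concave noise and a smooth, strictly convex attack norm, either bound is tight for all class means if and only if the noise is elliptical. Approximate optimality separates the two. Translations can be nearly useless, but linear classifiers remain nearly optimal. For any isotropic log-concave noise in $\mathbb R^d$, class means $\pm\mu$ and any $\ell_2$ budget, a linear classifier is within $O(\log d/\|\mu\|_2)$ of the best measurable classifier. The logarithm enters only through the Poincaré constant of the noise. The rate in $\mu$ is sharp, and its exact coefficient is given by a squared Wasserstein distance between two slices of the noise. It follows that the Gaussian formula for the optimal loss is universal in most directions once $\|\mu\|_2\gg\log d$. For dense means, near-optimality holds for every $\ell_p$ adversary with $p<\infty$ and fails for $p=\infty$.

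## 1 Introduction

Classifiers can be misled at test time by small perturbations of their inputs [3, 22]. To judge a defense against such evasion attacks, one needs to know the smallest loss that any classifier can achieve. Bhagoji, Cullina and Mittal [2] expressed this loss as an optimal transport cost and evaluated it for Gaussian classes. Their calculation has two halves. A linear classifier bounds the loss from above, an adversary who translates each class by a fixed vector bounds it from below, and the two bounds meet. Much of the later theory of optimal robust classification uses this model [6, 8], and [2] names other distributions as a direction for further work. Its proof suggests a specific question: *which half of the Gaussian argument actually needs the noise to be Gaussian?*

One might expect that both halves do. Consider noise that is uniform on a high-dimensional cube, with the two classes slightly shifted along the diagonal. Without an adversary, the Bayes error can be close to $0$ while every linear classifier has error close to $1/2$.

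In this paper, we show that a strong adversary with a smooth constraint removes this advantage of nonlinear classifiers. Such an adversary pays only a second-order price for moving sideways, and concentration of measure makes short sideways moves sufficient. We first prove this for arbitrary concentrated noise, at a small cost in budget. For log-concave noise, we remove the cost in budget by showing that concentration extends to subsets of hyperplanes.

We then compute the leading term of the gap between linear and optimal classifiers. Finally, we characterize the noise distributions for which either half of the Gaussian argument is exact.

**What follows from these results?** For well-separated classes with log-concave noise, the $d$-dimensional transport problem of [2] reduces to one marginal of the noise. The reduction holds example by example: almost all of the probability mass that an arbitrary classifier defends is also defended by a single hyperplane. On the other hand, an evaluation that uses only input-independent attacks can report a loss near $0$ when the true optimal loss is near $1/2$.

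**Contributions:** i) we prove that linear classifiers are nearly optimal under concentrated noise, with no explicit dependence on dimension (Theorems 1 and 2), ii) we determine the exact first-order advantage of nonlinear classifiers (Theorem 3) and iii) we show that exact optimality of linear classifiers, or of translations, characterizes elliptical noise (Theorem 4).

## 2 Preliminaries and Notation

The label $Y$ is uniform on $\{-1,1\}$ and the example is $X=Y\mu+Z\in\mathbb R^d$. Here $d\ge2$, $\mu\ne0$, and the noise $Z$ is independent of $Y$. The adversary sees $(X,Y)$ and adds any vector in $\beta\mathcal B$.

| Symbol | Usage |
|---|---|
| $P$, $\rho$ | Law of the noise, and its density when it has one |
| $\Vert\cdot\Vert$, $\mathcal B$, $\Vert\cdot\Vert_*$ | Adversary's norm, its closed unit ball and its dual norm |
| $\lvert\cdot\rvert$ | Euclidean norm |
| $\beta$, $r=\Vert\mu\Vert-\beta$ | Budget and remaining margin |
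| $w$ | A fixed vector with $\Vert w\Vert_*=1$ and $w^\top\mu=\Vert\mu\Vert$ |
| $Q$, $W_2$ | Standard Gaussian tail function and quadratic Wasserstein distance |

*Table 1: Notation. The letter $C$ denotes absolute constants.*

A classifier is a Borel function $h:\mathbb R^d\to\{-1,1\}$. An example is *safe* for $h$ if all its allowed perturbations are classified correctly. The noise values that give safe examples of the two classes are

$$U=\{z:h=1\text{ on }\mu+z+\beta\mathcal B\},\qquad U'=\{z:h=-1\text{ on }-\mu+z+\beta\mathcal B\}.$$

These sets are universally measurable. In proofs we replace them by Borel subsets of the same probability. The adversarial loss is $L_\beta(h)=1-\frac12(P(U)+P(U'))$. Safe examples of opposite classes have disjoint neighborhoods, so

$$\|2\mu+z-z'\|>2\beta\qquad\text{for all }z\in U,\ z'\in U'.\tag{1}$$

The optimal loss $L^*_\beta=\inf_hL_\beta(h)$ is attained [1, 2], and $1-2L^*_\beta$ is the transport cost of [2, Theorem 1].

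**Linear classifiers.** A linear classifier $g$ outputs $1$ exactly when $u^\top x>c$. We allow $c=\pm\infty$, so constants are included. Let $\Delta=u^\top\mu-\beta\|u\|_*$. If $\Delta\le0$ then $L_\beta(g)\ge1/2$, and otherwise

$$1-2L_\beta(g)=\Pr[c-\Delta<u^\top Z\le c+\Delta].\tag{2}$$

We write $L^{\rm lin}_\beta$ for the infimum of the loss over linear classifiers. By compactness, it is attained when $P$ has a density.

**Translation attacks.** An adversary who replaces $X$ by $X-Yv$ for a fixed $v$ leaves an ordinary testing problem. The best lower bound obtained this way is

$$L^{\rm tr}_\beta=\max_{v\in\beta\mathcal B}\ \frac12\int\min\{\rho(x-\mu+v),\rho(x+\mu-v)\}\,dx.$$

Thus $L^{\rm tr}_\beta\le L^*_\beta\le L^{\rm lin}_\beta$. For Gaussian noise both inequalities are equalities [2, Theorem 2].

## 3 Linear Classifiers from Concentration

**Section Roadmap:** We define one quantity for the noise and one for the adversary. A comparison of two quantiles then turns any classifier into a linear one. We end by applying the same comparison to classes that are not translates of each other.

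### 3.1 Basic definitions

**Definition 1 (Separation distance).** For $0<\eta<1$, let $K(\eta)$ be the supremum of the Euclidean distance between two Borel sets that each have $P$-measure at least $\eta$.

This is a standard way to measure concentration. If $Z$ is a $\Lambda$-Lipschitz function of a standard Gaussian vector, Gaussian isoperimetry gives $K(\eta)\le2\Lambda\sqrt{2\log(1/\eta)}$. Let $\psi^2$ be the Poincaré constant of $P$, the least constant with $\operatorname{Var}f(Z)\le\psi^2\,\mathbb E|\nabla f(Z)|^2$ for all Lipschitz $f$. The theorem of Gromov and Milman [13], [17, Section 3.1] gives

$$K(\eta)\le C\psi\log(e/\eta).\tag{3}$$

**Definition 2 (Local modulus of smoothness).** For $k\ge0$, let

$$\omega(k)=\max_{|x|\le k}\big\{\|2\mu+x\|-\|2\mu\|-w^\top x\big\}.$$

The function $\omega$ is nonnegative, continuous and nondecreasing. For an $\ell_2$ adversary, $w=\mu/|\mu|$ and concavity of the square root gives

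$$\omega(k)\le\frac{k^2}{4|\mu|}.\tag{4}$$

For every norm, (1) implies

$$w^\top z'-w^\top z<2r+\omega(|z-z'|)\qquad\text{for all }z\in U,\ z'\in U'.\tag{5}$$

### 3.2 From safe sets to halfspaces

**Lemma 1.** *Let $U,U'$ be Borel sets and $f,f'$ Borel functions. Suppose that $f'(z')-f(z)\le\kappa(|z-z'|)$ on $U\times U'$, where $\kappa$ is continuous and nondecreasing. For each $\eta\in(0,1)$ there is $m\in[-\infty,\infty]$ such that*

$$P(U\cap\{f<m\})\le\eta,\qquad P\big(U'\cap\{f'>m+\kappa(K(\eta))\}\big)\le\eta.$$

*Proof.* If $P(U)\le\eta$ take $m=\infty$, and if $P(U')\le\eta$ take $m=-\infty$. Otherwise choose real numbers $m,m'$ with

$$P(U\cap\{f<m\})\le\eta\le P(U\cap\{f\le m\}),$$
$$P(U'\cap\{f'>m'\})\le\eta\le P(U'\cap\{f'\ge m'\}).$$

The two sets on the right are at distance at most $K(\eta)$. Hence $m'-m\le\kappa(K(\eta))$. ∎

**Theorem 1.** *Consider any noise distribution and any norm. If $0\le\beta'<\beta-\frac12\omega(K(\eta))$, then $L^{\rm lin}_{\beta'}\le L^*_\beta+\eta$.*

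*Proof.* Take the safe sets of an optimal classifier. By (5), Lemma 1 applies with $f(z)=f'(z)=w^\top z$ and $\kappa=2r+\omega$. Discard the two exceptional sets, and let $\tilde x$ be a remaining safe example after a perturbation of size at most $\beta'$. For class $1$ and class $-1$ respectively,

$$w^\top\tilde x\ge m+\|\mu\|-\beta',\qquad w^\top\tilde x\le m+\|\mu\|-2\beta+\omega(K(\eta))+\beta'.$$

If $m$ is finite, the second bound is strictly smaller than the first, so a threshold separates them. If $m$ is infinite, a constant classifier works. ∎

For an $\ell_2$ adversary and noise generated by any $\Lambda$-Lipschitz map of a Gaussian, the cost in budget is only $\Lambda^2\log(1/\eta)/|\mu|$.

**A covariance bound is not enough.** Let $Z_1$ be a uniform sign. Let the other coordinates vanish when $Z_1=-1$, and let them be uniform on the sphere of radius $\sqrt{2(d-1)}$ when $Z_1=1$. The covariance is the identity. Take an $\ell_2$ adversary, $\mu=Me_1$ with $1\le M\le(d-1)/4$, and $\beta=M-1/2$.

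The two classes are at distance at least $2M$, so $L^*_\beta=0$. For every unit vector $u$, the variable $u^\top Z$ has variance $1$ and a bounded fourth moment. By the Paley–Zygmund inequality for the difference of two independent copies, its mass on intervals of length $1$ is bounded away from $1$. By (2), $L^{\rm lin}_\beta$ is at least a positive absolute constant. Without concentration, the gap can therefore persist until $|\mu|$ is of order $d$.

### 3.3 Classes that are not translates

For more general pairs of classes, the linear score is replaced by a potential for the quadratic transport problem.

**Proposition 1.** *Let the adversary be $\ell_2$-bounded. Let class $-1$ be distributed as $Z$ and class $1$ as $T(Z)$, where $T=\nabla\Phi$ is $\Lambda$-Lipschitz and $\Phi$ is convex on $\mathbb R^d$. Define*

$$F(u)=\min_x\big\{2\Phi(x)-|x|^2+2|u-x|^2\big\}.$$

*If $\beta'^2<\beta^2-\Lambda K(\eta)^2/4$, then some threshold of $F$ has loss at most $L^*_\beta+\eta$ at budget $\beta'$.*

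*Proof.* Put $f'(z)=2\Phi(z)-|z|^2$ and $f(z)=f'(z)+|T(z)-z|^2$. Expanding gives

$$|T(z)-z'|^2=f(z)-f'(z')+2\big[\Phi(z')-\Phi(z)-T(z)^\top(z'-z)\big].$$

The bracket lies between $0$ and $\Lambda|z-z'|^2/2$. Let $U$ and $U'$ be the sets of $z$ for which $T(z)$ and $z$, respectively, are safe for an optimal classifier. Lemma 1 applies with $\kappa(k)=\Lambda k^2-4\beta^2$. As before, we may assume $m$ is finite.

Suppose $f(z)\ge m$ and $|u-T(z)|\le\beta'$. For every $x$,

$$f'(x)\ge f(z)-|T(z)-x|^2\ge m-2\beta'^2-2|u-x|^2,$$

so $F(u)\ge m-2\beta'^2$. If instead $f'(z')\le m+\kappa(K(\eta))$ and $|u-z'|\le\beta'$, then $F(u)\le f'(z')+2\beta'^2<m-2\beta'^2$. ∎

This covers any two nondegenerate Gaussians, for which $F$ is quadratic. By Caffarelli's contraction theorem [4, 5], it also covers smooth classes whose negative log-densities have Hessians between $aI$ and $bI$, with $\Lambda=\sqrt{b/a}$. We now return to translated classes.

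## 4 Log-concave noise: Optimal loss

**Problem setup:** Let $P$ have a log-concave density $\rho$. We assume no symmetry, smoothness or independence. Let $\sigma^2=\operatorname{Var}(w^\top Z)$. By (2), the best linear classifier with normal $w$ has loss

$$L^w_\beta=\frac12-\frac12\sup_a\Pr[a<w^\top Z\le a+2r].$$

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let*

$$\varepsilon=\frac1\sigma\int_0^1\omega\big(C\psi\log(e/u)\big)\,du.$$

*For every budget $\beta$ and every classifier $h$, there is a linear classifier $g$ with normal $w$ such that, in each class, the examples that are safe for $h$ but not for $g$ have probability at most $\varepsilon$. In particular,*

$$L^w_\beta-\varepsilon\le L^*_\beta\le L^{\rm lin}_\beta\le L^w_\beta.$$

*For an $\ell_2$ adversary, $\varepsilon=O\big(\psi^2/(\sigma|\mu|)\big)$ with an absolute implied constant.*

The proof compares individual slices of the safe sets. Let $\pi_t$ be the measure on the hyperplane $\{w^\top z=t\}$ with density $\rho/|w|$, so that $P=\int\pi_t\,dt$. Its total mass $q(t)$ is the density of $w^\top Z$. This density is log-concave, and hence $q\le1/\sigma$ [18, Lemma 5.5].

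A slice has probability zero, so (3) says nothing about it directly. The next lemma supplies the required estimate.

**Lemma 2.** *Let $E$ be a Borel set with $a=\pi_s(E)>0$, and let $\nu$ be the normalized restriction of $\pi_s$ to $E$. For an absolute constant $C_1$,*

$$W_2(\nu,P)\le k(a):=C_1\psi\log\frac{e}{\sigma a}.$$

Lemma 2 is proved in Appendix A.

*Proof of Theorem 2.* If $U$ or $U'$ is null, a constant classifier works. Otherwise write $a(s)=\pi_s(U)$ and $a'(t)=\pi_t(U')$, and let $\Omega(u)=\omega(2k(u))$. The function $\Omega$ is nonincreasing on $(0,1/\sigma]$.

Suppose $a(s)>0$ and $a'(t)>0$. By Lemma 2 and the triangle inequality for $W_2$, there are $z\in U$ and $z'\in U'$ with

$$w^\top z=s,\qquad w^\top z'=t,\qquad|z-z'|\le k(a(s))+k(a'(t)).$$

Since $\omega(k+k')\le\omega(2k)+\omega(2k')$, inequality (5) gives

$$t-2r-\Omega(a'(t))<s+\Omega(a(s)).$$

The left side depends only on $t$ and the right side only on $s$. Choose a real number $m$ between the supremum of the left side and the infimum of the right side.

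If $a(s)>u>0$, then $s\ge m-\Omega(u)$. Thus, for every $\delta\ge0$,

$$\begin{aligned}P(U\cap\{w^\top z\le m-\delta\})&=\int_0^{1/\sigma}\operatorname{Leb}\{s\le m-\delta:a(s)>u\}\,du\\&\le\int_0^{1/\sigma}(\Omega(u)-\delta)_+\,du.\end{aligned}\tag{6}$$

The same bound holds for $P(U'\cap\{w^\top z\ge m+2r+\delta\})$. At $\delta=0$ it equals $\varepsilon$, with $C=2C_1$.

Let $g$ output $1$ when $w^\top x>m+r$. Its safe sets are $\{w^\top z>m\}$ and $\{w^\top z\le m+2r\}$, which proves the claim. The $\ell_2$ bound follows from (4). ∎

Since the theorem treats each class separately, it also covers unequal class probabilities. It extends to $n$ translated classes as well. Apply it to each pair, and output the label that wins all its comparisons if there is one. The loss increases by at most $n-1$ times the largest pairwise $\varepsilon$.

### 4.1 Special cases

In this subsection the noise is isotropic, meaning that it has mean zero and identity covariance. Klartag [16] proved that $\psi^2\le C\log d$ in this case. Any better bound on $\psi$ can be substituted below.

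**Universality of the Gaussian formula:** For an $\ell_2$ adversary,

$$\sup_{\beta\ge0}\big(L^{\rm lin}_\beta-L^*_\beta\big)\le\frac{C\log d}{|\mu|}.$$

The central limit theorem for convex sets [15] provides a universal sequence $\delta_d\to0$ with the following property. For all but a $\delta_d$ fraction of unit vectors $\theta$, the law of $\theta^\top Z$ is within $\delta_d$ of $\mathcal N(0,1)$ in total variation. When $\mu$ points in such a direction, Theorem 2 gives

$$\sup_{\beta\ge0}\Big|L^*_\beta-Q\big((|\mu|-\beta)_+\big)\Big|\le\delta_d+\frac{C\log d}{|\mu|}.$$

The loss rises from near $0$ to $1/2$ in the window $|\mu|-\beta=O(1)$. For $|\mu|\gg\log d$, the formula of [2] therefore describes this whole transition for every isotropic log-concave noise.

**$\ell_p$ adversaries:** Let $\mu\in\{-1,1\}^d$, $1\le p<\infty$ and $\bar p=\max(p,2)$. Then $w=d^{1/p-1}\mu$ and $\sigma=d^{1/p-1/2}$. With $u_i=\mu_ix_i/2$, concavity of $t\mapsto t^{1/p}$ gives

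$$\|2\mu+x\|_p\le2d^{1/p}\Big(1+\frac1{pd}\sum_i\big(|1+u_i|^p-1\big)\Big).$$

Since $|1+u|^p\le1+pu+C_p(u^2+|u|^{\bar p})$, we obtain $\omega(k)\le C_p\,d^{1/p-1}(k^2+k^{\bar p})$. Here $C_p$ denotes constants depending only on $p$. Hence

$$\sup_{\beta\ge0}\big(L^{\rm lin}_\beta-L^*_\beta\big)\le C_p\frac{(\log d)^{\bar p/2}}{\sqrt d}.$$

**The two bounds on a cube:** Let $Z$ be uniform on $[-\sqrt3,\sqrt3]^d$, let $\mu=(1,\dots,1)$ and put $\alpha=d^{-1/4}$.

First take an $\ell_2$ adversary with $\beta=\sqrt d-\alpha$. Since $q\le1$, Theorem 2 gives $L^*_\beta\ge\frac12-\alpha-o(1)$. Any translation leaves a mean $y=\mu-v$ with $\sum_iy_i\ge\alpha\sqrt d$. The resulting Bayes error is

$$\frac12\prod_i\big(1-|y_i|/\sqrt3\big)_+\le\frac12e^{-\alpha\sqrt{d/3}}.$$

Next take an $\ell_\infty$ adversary with $\beta=1-\alpha/\sqrt d$. The classifier that outputs $1$ when all coordinates are at least $1-\beta-\sqrt3$ has loss $\frac12(1-\alpha/\sqrt{3d})^d$. The translation $v=\beta\mu$ gives the same value as a lower bound. A linear classifier with $|u|=1$ has $\Delta\le\alpha$ in (2), so its loss is at least $\frac12-\alpha$.

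| Adversary | $\lim L^{\rm tr}_\beta$ | $\lim L^*_\beta$ | $\lim L^{\rm lin}_\beta$ |
|---|---|---|---|
| $\ell_2$ | $0$ | $1/2$ | $1/2$ |
| $\ell_\infty$ | $0$ | $0$ | $1/2$ |

*Table 2: Cube noise as $d\to\infty$. With standard Gaussian noise, all six losses would equal $Q(\alpha)$.*

Thus there is no analogue of Theorem 2 for translations, and the restriction to $p<\infty$ is necessary.

## 5 Log-concave noise: Sharp rate and exact optimality

Call the noise *regular* if $\rho=e^{-V}$ with $V:\mathbb R^d\to\mathbb R$ strictly convex and continuously differentiable.

Fix a unit vector $\theta$ and a margin $r>0$. For regular noise, the density $q$ of $\theta^\top Z$ is strictly log-concave (Appendix A). There is therefore a unique $a_0$ with $q(a_0)=q(a_0+2r)$. Call this common value $q_0$.

Let $\nu_0$ and $\nu_1$ be the conditional laws of the projection of $Z$ onto $\theta^\perp$, given $\theta^\top Z=a_0$ and $\theta^\top Z=a_0+2r$. Let $b_0$ and $b_1$ be their means.

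**Theorem 3.** *For regular noise, an $\ell_2$ adversary and $\mu=(\beta+r)\theta$,*

$$\lim_{\beta\to\infty}\beta\big(L^{\rm lin}_\beta-L^*_\beta\big)=\Gamma(\theta,r):=\frac{q_0}{8}\Big(W_2^2(\nu_0,\nu_1)-|b_1-b_0|^2\Big).$$

The proof is in Appendix B. The expression in parentheses is the squared $W_2$ distance between the centered slices. It vanishes exactly when the slices are translates of each other. Tilting a hyperplane exploits the difference between their means, while a curved boundary also exploits the difference between their shapes.

The noise is *elliptical* if $\rho(z)$ is a function of $(z-z_0)^\top\Sigma^{-1}(z-z_0)$ for some $z_0$ and some positive definite $\Sigma$.

**Theorem 4.** *Let the noise be regular. Fix one budget $\beta>0$ and one norm that is differentiable away from $0$ and has a strictly convex unit ball. The following are equivalent.*

- *(a) The noise is elliptical.*
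- *(b) $L^{\rm tr}_\beta=L^*_\beta$ for every $\mu$.*
- *(c) $L^{\rm lin}_\beta=L^*_\beta$ for every $\mu$.*
- *(d) $\Gamma(\theta,r)=0$ for every unit vector $\theta$ and every $r>0$.*

The proof is in Appendix C. For $\ell_2$ adversaries we obtain a dichotomy: either the gap is always zero, or it has exact order $1/|\mu|$ for some direction and margin.

The factor $\psi^2$ in Theorem 2 is also of the right order. Stretching $\theta^\perp$ by $\lambda\ge1$ multiplies $\Gamma(\theta,r)$ by $\lambda^2$, multiplies $\psi^2$ by at most $\lambda^2$ and leaves $\sigma$ unchanged.

## 6 Related work and Concluding Remarks

**Optimal robust classifiers:** The transport characterization is due to Bhagoji et al. [2] and Pydi and Jog [21]. Explicit solutions are known for Gaussian models [2, 6, 8, 21] and for univariate distributions [12, 21]. The result closest to Theorem 2 is that of Dobriban et al. [8], who use the stability of Gaussian isoperimetry to show that nearly optimal classifiers for Gaussian data are nearly linear. Our argument does not require halfspaces to be isoperimetrically optimal. Delgosha et al. [7] treat non-Gaussian independent noise under $\ell_0$ attacks. To our knowledge, near-optimality of linear classifiers for general log-concave noise has not been shown before.

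**Concentration and adversarial examples:** Fawzi et al. [11], Mahloujifar et al. [19] and Dohmatob [9] use concentration to show that classifiers must be vulnerable. In their bounds, the concentration constant determines the main term. Here it enters only the error term, and the main term is attained by an explicit classifier. Yu [24] studies the asymptotics of the $0$–$1$ transport problem for product measures with additive costs, a setting related to Proposition 1.

**Tools from convex geometry:** Lemma 2 rests on McCann's displacement interpolation [20]. The idea that concentration forces parallel sections of a convex body to be close in Wasserstein distance comes from the work of Eldan and Klartag [10] on Brunn–Minkowski stability. We need a version for arbitrary subsets of a section. The last step of Theorem 4 is the classical fact that a norm with flat bisectors is Euclidean [14]. The implication (a)⇒(b) is the argument of [2].

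### 6.1 Concluding remarks

The two halves of the Gaussian solution have the same range of exact validity among regular noise distributions, but only the linear half is stable. Two limitations remain. Theorem 2 is informative only when the classes are well separated, and it gives nothing at corners of the constraint set, where its conclusion can fail. Table 2 shows that translations can be exactly optimal at such corners for non-elliptical noise. It would be interesting to characterize when this happens.

## References

[1] P. Awasthi, N. Frank, M. Mohri. On the existence of the adversarial Bayes classifier. NeurIPS, 2021, and extended version.

[2] A. N. Bhagoji, D. Cullina, P. Mittal. Lower bounds on adversarial robustness from optimal transport. NeurIPS, 2019.

[3] B. Biggio et al. Evasion attacks against machine learning at test time. ECML PKDD, 2013.

[4] L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. Comm. Math. Phys., 2000.

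[5] S. Chewi, A.-A. Pooladian. An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. C. R. Math., 2023.

[6] C. Dan, Y. Wei, P. Ravikumar. Sharp statistical guarantees for adversarially robust Gaussian classification. ICML, 2020.

[7] P. Delgosha, H. Hassani, R. Pedarsani. Binary classification under $\ell_0$ attacks for general noise distribution. arXiv:2203.04855.

[8] E. Dobriban, H. Hassani, D. Hong, A. Robey. Provable tradeoffs in adversarially robust classification. IEEE Trans. Inf. Theory, 2023.

[9] E. Dohmatob. Generalized no free lunch theorem for adversarial robustness. ICML, 2019.

[10] R. Eldan, B. Klartag. Dimensionality and the stability of the Brunn–Minkowski inequality. Ann. Sc. Norm. Super. Pisa, 2014.

[11] A. Fawzi, H. Fawzi, O. Fawzi. Adversarial vulnerability for any classifier. NeurIPS, 2018.

[12] N. Frank. A notion of uniqueness for the adversarial Bayes classifier. arXiv:2404.16956.

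[13] M. Gromov, V. Milman. A topological application of the isoperimetric inequality. Amer. J. Math., 1983.

[14] R. C. James. Orthogonality in normed linear spaces. Duke Math. J., 1945.

[15] B. Klartag. A central limit theorem for convex sets. Invent. Math., 2007.

[16] B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. Ars Inveniendi Analytica, 2023.

[17] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

[18] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. Random Structures & Algorithms, 2007.

[19] S. Mahloujifar, D. Diochnos, M. Mahmoody. The curse of concentration in robust learning. AAAI, 2019.

[20] R. McCann. A convexity principle for interacting gases. Adv. Math., 1997.

[21] M. S. Pydi, V. Jog. Adversarial risk via optimal transport and optimal couplings. ICML, 2020.

[22] C. Szegedy et al. Intriguing properties of neural networks. ICLR, 2014.

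[23] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

[24] L. Yu. Asymptotics for Strassen's optimal transport problem. Ann. Inst. H. Poincaré Probab. Statist., 2023.

## A Proof of Lemma 2

We use two standard facts throughout the appendices. First, a log-concave density is bounded by $c_1e^{-c_2|z|}$ for some positive $c_1,c_2$, so its slices have finite moments. Second, by Kantorovich duality [23, Theorem 5.10], $W_2^2(R,R')$ is the supremum of $\int f'\,dR'-\int f\,dR$ over bounded continuous functions with $f'(z')-f(z)\le|z-z'|^2$.

**Lemma 3.** *If $R,R'$ are probability measures with $R\le MP$ and $R'\le MP$, then $W_2(R,R')\le C\psi\log(eM)$.*

*Proof.* Take $f,f'$ as in the dual problem. Let $m(\eta)$ be the $\eta$-quantile of $f$ under $R$, and let $m'(\eta)$ be the $(1-\eta)$-quantile of $f'$ under $R'$. The sets $\{f\le m(\eta)\}$ and $\{f'\ge m'(\eta)\}$ have $P$-measure at least $\eta/M$. Hence $m'(\eta)-m(\eta)\le K(\eta/M)^2$. Integrating and using (3),

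$$\int f'\,dR'-\int f\,dR\le\int_0^1K(\eta/M)^2\,d\eta\le C\psi^2\log^2(eM).\qquad∎$$

*Proof of Lemma 2.* Rescaling $w$ does not change the product $\sigma a$ for a given slice. After a rotation, we may therefore assume $w=e_1$.

**Choosing a second slice.** By Chebyshev's inequality, some interval of length $4\sigma$ has $q$-mass at least $3/4$. The interval $|t-s|<\sigma/4$ has mass at most $1/2$. Hence there is $t$ with

$$|t-s|\ge\sigma/4,\qquad b:=q(t)\ge\frac1{16\sigma}\ge\frac a{16}.$$

Let $\nu'=\pi_t/b$ and $D=W_2(\nu,\nu')<\infty$.

**Interpolating.** Regard $\nu$ and $\nu'$ as measures on $\mathbb R^{d-1}$, with densities $f_0$ and $f_1$. Let $T$ be the Brenier map between them, and put

$$T_\lambda=(1-\lambda)\,\mathrm{id}+\lambda T,\qquad s_\lambda=(1-\lambda)s+\lambda t.$$

By McCann's change of variables theorem [20, Proposition 1.3 and Theorem 4.4], the image of $f_0$ under $T_\lambda$ has a density $f_\lambda$. Moreover, for $f_0$-almost every $x$, the matrix $DT(x)$ is symmetric positive semidefinite and

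$$f_0(x)=f_\lambda(T_\lambda x)\det\big((1-\lambda)I+\lambda DT(x)\big).$$

The determinant is at least $(\det DT(x))^\lambda$. Using the same equation at $\lambda=1$ and then log-concavity,

$$f_\lambda(T_\lambda x)\le f_0(x)^{1-\lambda}f_1(Tx)^\lambda\le\frac{\rho(s,x)^{1-\lambda}\rho(t,Tx)^\lambda}{a^{1-\lambda}b^\lambda}\le\frac{\rho(s_\lambda,T_\lambda x)}{a^{1-\lambda}b^\lambda}.\tag{7}$$

Let $\xi$ have density $f_0$ and set $Z^\lambda=(s_\lambda,T_\lambda\xi)$. By (7), the law of $Z^\lambda$ is at most $(16/a)\pi_{s_\lambda}$. The pair $(Z^0,Z^1)$ is an optimal coupling of $\nu$ and $\nu'$ in $\mathbb R^d$, so

$$\mathbb E|Z^\lambda-Z^{\lambda'}|^2=(\lambda-\lambda')^2D^2.$$

**Averaging over slices.** Let $R$ and $R'$ be the laws of $Z^\lambda$ when $\lambda$ is drawn independently and uniformly from $[0,1/4]$ and $[3/4,1]$, respectively. Then

$$R,R'\le\frac{64}{a|t-s|}P\le MP,\qquad M=\frac{256}{\sigma a}.$$

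Also $W_2(\nu,R)\le D/4$ and $W_2(\nu',R')\le D/4$. The triangle inequality gives $D\le D/2+W_2(R,R')$, so $D\le2W_2(R,R')$. Finally, by Lemma 3,

$$W_2(\nu,P)\le\frac D4+W_2(R,P)\le C\psi\log(eM).$$

Since $\sigma a\le1$, this is the claimed bound. ∎

For regular noise, apply (7) to any two distinct full slices. Its last inequality is then strict for $0<\lambda<1$. Integrating gives $q(s_\lambda)>q(s)^{1-\lambda}q(t)^\lambda$, the strict log-concavity used in Section 5.

## B Proof of Theorem 3

Take $\theta=e_1$ and write $z=(z_1,z_\perp)$. Let

$$J(a)=\Pr[a<Z_1\le a+2r],\qquad S(h)=1-2L_\beta(h)=P(U)+P(U')-1.$$

The function $J$ is continuous, vanishes at infinity and has the unique maximizer $a_0$. By dominated convergence, $t\mapsto\rho(t,\cdot)$ is continuous in $L^1$. The theorem follows by subtracting the two expansions

$$1-2L^*_\beta=J(a_0)+\frac{q_0}{4\beta}W_2^2(\nu_0,\nu_1)+o(1/\beta),\tag{8}$$

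$$1-2L^{\rm lin}_\beta=J(a_0)+\frac{q_0}{4\beta}|b_1-b_0|^2+o(1/\beta).\tag{9}$$

### B.1 Classifiers from transport potentials

Let $f,f'$ be bounded and continuous on $\mathbb R^{d-1}$, with $f'(x')-f(x)\le|x-x'|^2/4$. Define

$$U_0=\{z_1>a_0+f(z_\perp)/\beta\},\qquad U_0'=\{z_1<a_0+2r+f'(z_\perp)/\beta\}.$$

For $z\in U_0$ and $z'\in U_0'$, put $\delta=f'(z'_\perp)-f(z_\perp)$. The first coordinate of $2\mu+z-z'$ exceeds $2\beta-\delta/\beta$, which is positive for large $\beta$, uniformly in $z,z'$. Therefore

$$|2\mu+z-z'|^2>4\beta^2-4\delta+|z_\perp-z'_\perp|^2\ge4\beta^2.$$

Let $h$ output $1$ exactly on the open set $\mu+U_0+\beta\mathcal B$. Its safe sets contain $U_0$ and $U_0'$, so

$$S(h)\ge J(a_0)+\frac{q_0}\beta\Big(\int f'\,d\nu_1-\int f\,d\nu_0\Big)+o(1/\beta).$$

Kantorovich duality gives the lower bound in (8).

### B.2 No classifier does better

Let $h$ be optimal, and let $m$ be the number constructed in the proof of Theorem 2. Then $J(a_0)\le S(h)\le J(m)+O(1/\beta)$, so $m\to a_0$.

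Fix $H>0$. By (4), $\Omega(u)\le k(u)^2/\beta$. Apply (6) with $\delta=H/\beta$. The part of $U$ below $m-H/\beta$ and the part of $U'$ above $m+2r+H/\beta$ each have probability at most $\tau(H)/\beta$, where

$$\tau(H)=\int_0^{1/\sigma}(k(u)^2-H)_+\,du\longrightarrow0\quad\text{as }H\to\infty.$$

To describe the sets near the two thresholds, let

$$I(x)=\{u\in[-H,H]:(m+u/\beta,x)\in U\},$$
$$I'(x)=\{u\in[-H,H]:(m+2r+u/\beta,x)\in U'\}.$$

Bound the part of $U$ above $m+H/\beta$, and the part of $U'$ below $m+2r-H/\beta$, by the corresponding full halfspaces. The $L^1$ continuity of the slices gives

$$S(h)\le J(m)+\frac{q_0}\beta\Big(\int\operatorname{Leb}(I)\,d\nu_0+\int\operatorname{Leb}(I')\,d\nu_1-2H\Big)+\frac{2\tau(H)}\beta+o(1/\beta).$$

For $u\in I(x)$ and $u'\in I'(x')$, inequality (1) reads

$$\big(2\beta-(u'-u)/\beta\big)^2+|x-x'|^2>4\beta^2.$$

Hence $u'-u\le|x-x'|^2/4+H^2/\beta^2$. Since $\operatorname{Leb}(I)\le H-\inf I$ and $\operatorname{Leb}(I')\le H+\sup I'$,

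$$\operatorname{Leb}(I(x))+\operatorname{Leb}(I'(x'))\le2H+\frac{|x-x'|^2}4+\frac{H^2}{\beta^2}.$$

This also holds when either set is empty. Integrate it against an optimal coupling of $\nu_0$ and $\nu_1$, and use $J(m)\le J(a_0)$. Letting $\beta\to\infty$ and then $H\to\infty$ proves (8).

### B.3 The best linear classifier

For $\delta<2r$, define

$$G(a,\xi,\delta)=\Pr[a<Z_1-\xi^\top Z_\perp\le a+2r-\delta].$$

Since $\rho$ is continuous and decays exponentially, $G$ is continuously differentiable. At $(a_0,0,0)$,

$$\nabla_\xi G=q_0(b_1-b_0),\qquad\partial_\delta G=-q_0.\tag{10}$$

The best linear classifier has $S\ge J(a_0)>0$. By (2), its normal can be scaled to $(1,-\xi)$, and $S=G(a,\xi,\delta)$ for some $a$, where

$$\delta=2\beta\big(\sqrt{1+|\xi|^2}-1\big)<2r.$$

Thus $\xi\to0$ and $\delta=(1+o(1))\beta|\xi|^2$. The parameter $a$ stays bounded because $S\ge J(a_0)$. Any limit point of $(a,\delta)$ describes an interval of length $2r-\delta$ with mass at least $J(a_0)$. Hence $(a,\delta)\to(a_0,0)$.

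By (10) and the mean value theorem,

$$\begin{aligned}S&\le G(a,0,0)+q_0\big(|b_1-b_0|+o(1)\big)|\xi|-q_0(1+o(1))\beta|\xi|^2\\&\le J(a_0)+\frac{q_0|b_1-b_0|^2}{4\beta}+o(1/\beta).\end{aligned}$$

The choice $a=a_0$, $\xi=(b_1-b_0)/(2\beta)$ attains this expansion. This proves (9). ∎

## C Proof of Theorem 4

We use an intermediate condition.

(∗) *For every $y\ne0$, there is a hyperplane, not parallel to $y$, on which $V(x-y)=V(x+y)$.*

We prove (a)⇒(b)⇒(c)⇒(∗)⇒(a), and then (a)⇒(d)⇒(∗).

**(a)⇒(b).** After an affine change of coordinates, $\rho$ is radial and decreasing. If $\mu\in\beta\mathcal B$, both losses equal $1/2$. Otherwise let $v$ be the Euclidean projection of $\mu$ onto $\beta\mathcal B$, and let $y=\mu-v$. The rule $y^\top x>0$ is Bayes optimal for the translated classes. The vector $v$ maximizes $y^\top v'$ over $v'\in\beta\mathcal B$, so this translation is a strongest attack on that rule. Hence $L^*_\beta\le L^{\rm tr}_\beta$.

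**(b)⇒(c).** Let $h$ be optimal, let $A=h^{-1}(1)$, and let $v$ attain $L^{\rm tr}_\beta$. The error of $h$ under this translation is at least $L^{\rm tr}_\beta=L_\beta(h)$. The translation must therefore succeed on almost every example that is not safe.

For class $-1$, this says that $A+\beta\mathcal B$ and $A-v$ agree up to a null set. The set is Lebesgue null because $\rho>0$. Consequently $A+u\subseteq A$ up to a null set, for each $u\in v+\beta\mathcal B$. This property is preserved by adding vectors $u$. Since $v+\beta\mathcal B$ is convex and contains $0$, it holds on the cone generated by that set.

If $\|v\|<\beta$, the cone is all of $\mathbb R^d$. Then $h$ is almost everywhere constant, and a constant classifier is optimal.

If $\|v\|=\beta$, let $n$ be the gradient of the norm at $v$. The cone contains $\{u:n^\top u>0\}$. Every mollification of $\mathbf 1_A$ is nondecreasing in all these directions, so its gradient is a nonnegative multiple of $n$. It follows that $h$ agrees almost everywhere with a linear classifier $g$ with normal $n$. Translation by $v$ is a strongest attack on $g$, so $L_\beta(g)\le L_\beta(h)$.

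**(c)⇒(∗).** Fix $y\ne0$. Let $g$ be a best linear classifier for the classes $\pm y+Z$ with no adversary. Its error is below $1/2$. We can therefore choose orthonormal coordinates in which $g$ is the rule $x_1>c$, with $c$ finite and $y_1>0$.

Let $v$ be the unique point of $\beta\mathcal B$ with largest first coordinate, and set $\mu=y+v$. For this mean, $L_\beta(g)$ equals the error of $g$ under translation by $v$. Every other linear classifier has at least that error under the same translation. So $L_\beta(g)=L^{\rm lin}_\beta$, and by (c), $g$ is optimal among all classifiers.

Let $\phi$ be continuous with compact support, and let $h_\epsilon$ be the rule $x_1>c+\epsilon\phi(x_\perp)$. An example $x$ of class $1$ is safe exactly when $x_1$ exceeds

$$c+\max_{v'\in\beta\mathcal B}\{v'_1+\epsilon\phi(x_\perp-v'_\perp)\}=c+v_1+\epsilon\phi(x_\perp-v_\perp)+o(\epsilon).$$

The expansion is uniform in $x_\perp$, because the maximizers converge uniformly to $v$. The correction to $c+v_1$ vanishes outside a fixed compact set. Likewise, the threshold for class $-1$ is $c-v_1+\epsilon\phi(x_\perp+v_\perp)+o(\epsilon)$. Optimality gives

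$$0=\frac{d}{d\epsilon}L_\beta(h_\epsilon)\Big|_{\epsilon=0}=\frac12\int\phi(u)\big[\rho((c,u)-y)-\rho((c,u)+y)\big]\,du.$$

Since $\phi$ is arbitrary and $\rho$ is continuous, (∗) holds on $\{x_1=c\}$.

**(∗)⇒(a).** Translate the noise so that $V$ is minimized at $0$. By strict convexity, the bisector

$$H_y=\{x:V(x-y)=V(x+y)\}$$

meets each line parallel to $y$ at most once. It therefore equals the hyperplane in (∗).

Fix a unit vector $u$. For $x\in u^\perp$ and $t>0$, define $s_t(x)$ by $x+s_t(x)u\in H_{tu}$. The function $s_t$ is affine. The minimizer $s_0(x)$ of $s\mapsto V(x+su)$ satisfies $|s_0(x)-s_t(x)|<t$. Letting $t\to0$ shows that $s_0$ is affine, and $s_0(0)=0$. Hence $\{x:u^\top\nabla V(x)=0\}$ is a linear subspace.

It follows that any vector orthogonal to $\nabla V(x)$ is orthogonal to $\nabla V(\lambda x)$ for every real $\lambda$. Let $\mathcal D=\{V\le V(0)+1\}$. This is a convex body whose boundary is a connected $C^1$ hypersurface. The function $x\mapsto V(\lambda x)$ has zero tangential derivative on this boundary, so it is constant there.

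Taking $\lambda>0$ shows that $V$ is a strictly increasing function of the gauge $\|\cdot\|_{\mathcal D}$. Taking $\lambda=-1$ shows that $-\mathcal D$ is a positive multiple of $\mathcal D$. Comparing volumes gives $-\mathcal D=\mathcal D$, so the gauge is a norm.

Each $H_y$ now contains $0$ and is a linear hyperplane. By homogeneity, $\|x+ty\|_{\mathcal D}=\|x-ty\|_{\mathcal D}$ for all $x\in H_y$ and all real $t$. Thus the linear map that fixes $H_y$ and sends $y$ to $-y$ preserves $\rho$, and hence preserves its covariance. In coordinates where the covariance is the identity, this map is the orthogonal reflection in $y^\perp$. These reflections generate the orthogonal group, so $\rho$ is radial in those coordinates.

**(a)⇒(d).** Apply (a)⇒(c) to the Euclidean norm at every budget, and use Theorem 3.

**(d)⇒(∗).** Fix $y\ne0$, choose $g$ and the coordinates as in (c)⇒(∗), and put $r=y_1$. With no adversary and for small $\xi$, a linear classifier with normal $(1,-\xi)$ has $S=G(a,\xi,2\xi^\top y_\perp)$. This is maximized at $\xi=0$ and $a=a_0$. By (10), $b_1-b_0=2y_\perp$.

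Since $\Gamma(e_1,r)=0$, the law $\nu_1$ is the translate of $\nu_0$ by $2y_\perp$. The two slices have the same mass $q_0$, so by continuity $\rho(z+2y)=\rho(z)$ whenever $z_1=a_0$. This is (∗) on the hyperplane $\{x_1=a_0+r\}$. ∎
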